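# A Generalization of the Tetrad Representation Theorem to Arbitrary Polynomial Constraints on Large Sets of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recursive linear structural model, choke points characterize the vanishing tetrad differences, and choke sets characterize the vanishing minors of the covariance matrix. We show that choke sets also govern arbitrary polynomial constraints when the sets of variables are large. In any directed acyclic graph, any two sets of at least N(k) variables have subsets of size k between which every polynomial constraint on the cross-covariances comes from a choke set. The bound N(k) depends only on k. Ours is doubly exponential, and an exponential bound is necessary. We also show that if a fraction ε of the k-tuples from a set of variables satisfy any polynomial constraint at all, where k ≥ 3, then one choke set of size at most k − 2 separates a fraction of the pairs that is polynomial in ε.

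## 1 Introduction

A *recursive linear structural model* writes each variable as a linear combination of its parents in a directed acyclic graph, plus an error. We take the errors to be uncorrelated, and we allow any number of the variables to be latent. A polynomial equation in the covariances is a *structural constraint* if it holds for all values of the coefficients and error variances.

Spirtes, Glymour, and Scheines (1993) proved that a tetrad difference vanishes structurally exactly when the graph has a choke point. Shafer, Kogan, and Spirtes (1995, Theorem 4.3) extended this to sets: all the tetrad differences between disjoint sets **I** and **J** vanish structurally exactly when a single choke point lies between **I** and **J**. Sullivant, Talaska, and Draisma (2010) extended both results to minors of every order. By their trek separation theorem, the generic rank of the cross-covariance matrix Σ(**I**, **J**) is the size of a smallest choke set. Draisma, Sullivant, and Talaska (2013) and Spirtes (2013) carried the study of minors over to cyclic and partially nonlinear models.

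Minors are not the only constraints. Let one latent variable be a parent of a₁, a₂, a₃, b₁, b₂, b₃, and add the three edges aₛ → bₛ. The matrix xₛₜ = Cov(aₛ, bₜ) is a matrix of rank one plus an arbitrary diagonal. None of its minors vanishes structurally, and yet

x₁₂x₂₃x₃₁ − x₂₁x₃₂x₁₃ = 0.

Much is known about particular constraints beyond minors. Drton, Sturmfels, and Sullivant (2007) treat factor models. Drton, Robeva, and Weihs (2020) give sufficient graphical conditions for nested determinants to vanish. Van Ommen and Drton (2022) represent the constraints of half-trek identifiable models. We know of no earlier result that deduces a choke set from an arbitrary polynomial constraint.

Here we prove such a result. For a nonzero polynomial f in the entries of a matrix, with no constant term, let r(f) be the largest r such that f vanishes on all matrices of rank at most r. Thus r(f) = 1 for a tetrad difference. Our main result is that any two sufficiently large sets of variables have subsets **A** and **B**, of any prescribed size, such that for every f,

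> f(Σ(**A**, **B**)) = 0 is structural if and only if there is a choke set of size at most r(f) between **A** and **B**.

How large the sets must be does not depend on the graph or on the number of latent variables. For minors, trek separation gives this equivalence without passing to subsets, and we use that fact. For general polynomials, the example above shows that passing to subsets cannot be avoided.

Section 2 contains the graph theory. Section 3 studies the covariances as polynomials in the parameters and contains the central argument, Lemma 3.2. Section 4 states the representation theorem. It also shows that a constraint holding throughout two large sets forces a bounded number of choke sets that together separate nearly all pairs, and that frequent constraints of any kind force one choke set that separates many pairs. Section 5 comments on model search and on what remains open.

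## 2 Treks and Choke Sets in a Directed Acyclic Graph

Fix a finite directed acyclic graph. A *trek* between nodes i and j is a pair of directed paths with a common source, one ending at i and the other at j. These paths are its *sides*. They may overlap, and either may be a single node.

Following Sullivant, Talaska, and Draisma (2010), we represent treks as paths in a second acyclic graph, the *trek graph*. To keep the two graphs apart, we speak of its *vertices* and *arcs*. Each node v gives two vertices v′ and v″ and an arc v′ → v″. Each edge p → c gives two arcs, c′ → p′ and p″ → c″. The treks between i and j correspond to the directed paths from j′ to i″.

A set C of vertices *separates* the ordered pair (i, j) if it meets every such path. It is a *choke set between* **I** *and* **J** if it separates every pair in **I** × **J**. The *choke number* c(**I**, **J**) is the least size of a choke set. A node v is an **I**-side choke point exactly when {v″} is a choke set, and a **J**-side choke point exactly when {v′} is one.

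We single out one smallest choke set. Reverse all arcs, and split each vertex into an entry and an exit joined by an arc of capacity one. Give the other arcs infinite capacity. Take a maximum flow from the entries of the vertices i″, i ∈ **I**, to the exits of the vertices j′, j ∈ **J**. Let X be the set reachable from the sources in the residual network. This set is the same for every maximum flow, and the vertices with entry in X and exit outside X form a smallest choke set (Ford and Fulkerson 1962). We call it C(**I**, **J**).

The first lemma says that a few nodes determine this choke set.

**Lemma 2.1** *If c(**I**, **J**) = ρ, then there are **I**₁ ⊆ **I** and **J**₁ ⊆ **J** with |**I**₁| ≤ 2ρ, |**J**₁| ≤ ρ, and C(**I**₁, **J**₁) = C(**I**, **J**).*

*Proof.* Take a maximum flow made of ρ disjoint paths, and put their ends in **I**₁ and **J**₁. For each vertex of C(**I**, **J**), add to **I**₁ a node of **I** from which the entry of that vertex is reachable in the residual network.

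The same flow is maximum for **I**₁ and **J**₁. The new reachable set lies inside X and contains the entry of every vertex of C(**I**, **J**). Hence C(**I**, **J**) ⊆ C(**I**₁, **J**₁), and both sets have size ρ. ∎

The second lemma passes from many small rectangles, each with its own choke set, to one choke set that separates many pairs.

**Lemma 2.2** *Let E ⊆ **I** × **J**. Draw a₁, …, aₙ from **I** and b₁, …, bₙ from **J**, uniformly and independently. Suppose that with probability at least p > 0 there are index sets S and T such that*

1. *|S| > 2r and |T| > r,*
2. *(aₛ, bₜ) ∈ E for all s ∈ S and t ∈ T, and*
3. *the sets a(S) = {aₛ : s ∈ S} and b(T) = {bₜ : t ∈ T} have choke number at most r.*

*Then some set of at most r vertices separates at least p|**I**||**J**|/(n²4ⁿ) pairs of E.*

*Proof.* When S and T exist, Lemma 2.1 gives proper subsets S₁ ⊂ S and T₁ ⊂ T with C(a(S₁), b(T₁)) = C(a(S), b(T)). Choose s ∈ S ∖ S₁ and t ∈ T ∖ T₁.

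There are at most n²4ⁿ possibilities for (S₁, T₁, s, t). So for one of them, with probability at least p/(n²4ⁿ), the set C(a(S₁), b(T₁)) has at most r vertices and separates (aₛ, bₜ), and this pair is in E. The pair is uniform and independent of the draws indexed by S₁ and T₁. Fix those draws so as to maximize the conditional probability. ∎

We will also use the following count, which goes back to Kővári, Sós, and Turán (1954). If E contains a fraction ε of **I** × **J**, then two applications of Jensen's inequality give

P( (aₛ, bₜ) ∈ E for all s, t ≤ n ) ≥ ε^(n²).  (1)

## 3 Covariance Structures

Attach a symbol ω(v) to each node and a symbol λ(p, c) to each edge p → c. Let F be the field of real rational functions in these symbols. In the trek graph, give v′ → v″ the weight ω(v), and give both arcs arising from p → c the weight λ(p, c). Write w(x, y) for the weight of an arc x → y. The weight of a path is the product of the weights of its arcs.

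The *trek sum* σ(i, j) is the total weight of the directed paths from j′ to i″. We write Σ(**I**, **J**) for the matrix of these sums, with rows indexed by **I** and columns by **J**.

**Theorem 3.1** (Sullivant, Talaska, and Draisma 2010, Theorem 2.8) *For any two sets of nodes, the rank of Σ(**I**, **J**) over F is c(**I**, **J**).*

To rule out other constraints, we must show that the trek sums can be varied in many directions. By a *derivation* we mean an F-linear combination of the partial derivatives with respect to the symbols. Derivations act on vectors and matrices entry by entry. We use the Jacobian criterion: the transcendence degree of φ₁, …, φₙ ∈ F over ℝ equals the dimension of the space of all vectors (∂φ₁, …, ∂φₙ), where ∂ ranges over the derivations. All linear algebra in this section is over F.

Fix a sequence of nodes j₁, …, jₗ, with l ≥ 1, which we call the *columns*. For a vertex x, let β(x) ∈ Fˡ have as its s-th entry the total weight of the directed paths from jₛ′ to x. Then

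β(y) = e(y) + Σ_{x→y} w(x, y) β(x),  (2)

where the s-th entry of e(y) is 1 if y = jₛ′ and 0 otherwise. The *row* of a node i is

βᵢ = β(i″) = (σ(i, j₁), …, σ(i, jₗ)).

Given a finite set Φ ⊂ F, put

Pᵢ = { ∂βᵢ : ∂ is a derivation with ∂φ = 0 for all φ ∈ Φ }.

This subspace of Fˡ consists of the directions in which the row of i can move while the functions in Φ stay fixed. The next lemma finds many rows that lie in a common subspace and can each move freely within it.

**Lemma 3.2** *Suppose |Φ| ≤ D, let n be a positive integer, and put Q = 14l(D + l² + 1). If R is a set of at least nQˡ nodes, then there is a subspace K of Fˡ such that βᵢ ∈ K ⊆ Pᵢ for at least n nodes i of R.*

*Proof.* **Step 1: the choice of K.** We choose K much as one chooses the kernel of a sunflower (Erdős and Rado 1960). Let d be the largest number for which some d-dimensional subspace K is contained in Pᵢ for at least nQ^(l−d) nodes of R. The value d = 0 qualifies. If d = l we are done.

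Otherwise put t = nQ^(l−d−1) and R₀ = {i ∈ R : K ⊆ Pᵢ}. Then |R₀| ≥ Qt. By the maximality of d,

(∗) each vector outside K lies in Pᵢ for fewer than t nodes i of R₀.

Let R₁ = {i ∈ R₀ : βᵢ ∉ K}. It is enough to prove that |R₁| ≤ Qt/2, since this leaves at least Qt/2 ≥ n nodes of the required kind.

**Step 2: a linear map of small rank.** Call a vertex x *live* if β(x) ∉ K. Let g(y, i) be the total weight of the directed paths from y to i″ all of whose vertices are live. In particular g(y, i) = 0 if y is not live. For a derivation ∂ and a node i ∈ R₁, put

τᵢ(∂) = Σ_{x→y} (∂w(x, y)) g(y, i) β(x),

where the sum is over all arcs. We claim that the linear map

τ : ∂ ↦ (τᵢ(∂) mod Pᵢ), i ∈ R₁,

has rank at most D + l².

Consider the derivations that annihilate Φ and send each vector of a fixed basis of K into K. They form a subspace of codimension at most D + l². By the product rule, such a derivation ∂ sends all of K into K. So ∂β(x) ∈ K whenever x is not live. Differentiating (2) gives

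∂β(y) ≡ Σ_{x→y} (∂w(x, y)) β(x) + Σ_{x→y, x live} w(x, y) ∂β(x)  (mod K).

Start at the live vertex i″ and substitute this relation into itself repeatedly. The trek graph is acyclic, so the process ends, and it gives ∂βᵢ ≡ τᵢ(∂) mod K. Since ∂βᵢ ∈ Pᵢ and K ⊆ Pᵢ, we have τ(∂) = 0. This proves the claim.

We record two values of τᵢ. For an edge p → c, let Δ(p, c) be λ(p, c) times the partial derivative with respect to λ(p, c). Then

τᵢ(∂/∂ω(v)) = g(v″, i) β(v′),  (3)

τᵢ(Δ(p, c)) = λ(p, c) g(c″, i) β(p″) + λ(p, c) g(p′, i) β(c′).  (4)

**Step 3: derivations that affect few rows.** We claim that if S ⊆ R₁ and |S| > l(2t + 1), then there is a derivation ∂ for which

1 ≤ |{i ∈ S : τᵢ(∂) ∉ Pᵢ}| ≤ 7lt.  (5)

By (∗), it suffices to find ∂ with two properties:

(a) τᵢ(∂) ≠ 0 for at most 7lt nodes of S;

(b) for at least t nodes of S, τᵢ(∂) is a nonzero multiple of one fixed vector outside K.

For a vertex y, let S(y) = {i ∈ S : g(y, i) ≠ 0}. If this set is nonempty, then y is live. If y is live, then S(y) is the union of the sets S(z) over the arcs y → z, together with i if y = i″ and i ∈ S. The polynomials g(y, i) have nonnegative coefficients, so no cancellation occurs when we multiply them by edge symbols and add.

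*Case 1: |S(p″)| > t + 1 for some node p.* Choose such a p that has no child with the same property. Then β(p″) ∉ K. Let U be the union of the sets S(c″) over the children c of p. Each of these sets has at most t + 1 elements, and |U| ≥ t + 1.

Suppose first that |U| ≤ (l + 1)(2t + 1). Then |S(p″)| ≤ |U| + 1 ≤ 7lt. If p′ is live, (3) shows that ∂/∂ω(p) has properties (a) and (b). If p′ is not live, let ∂ be the sum of Δ(p, c) over all children c. The second term of (4) vanishes, because g(p′, i) = 0. So τᵢ(∂) is a multiple of β(p″), and within S it is nonzero exactly on U. Again (a) and (b) hold.

Suppose next that |U| > (l + 1)(2t + 1). Say that a child c *covers* the nodes in S(c″). Form disjoint groups G₀, …, Gₗ of children in succession. Add children to a group until it covers at least t + 1 nodes not covered by earlier groups. Each group then covers at most 2t + 1 new nodes, so all l + 1 groups can be formed.

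The l + 1 vectors Σ_{c∈Gₛ} λ(p, c) β(c′) lie in Fˡ. They therefore satisfy a nontrivial linear relation, with coefficients μ₀, …, μₗ ∈ F. Put

∂ = Σₛ μₛ Σ_{c∈Gₛ} Δ(p, c).

The second terms of (4) cancel, and

τᵢ(∂) = ( Σₛ μₛ Σ_{c∈Gₛ} λ(p, c) g(c″, i) ) β(p″).

Within S, this is zero except at covered nodes, of which there are at most (l + 1)(2t + 1) ≤ 7lt. It is nonzero at the new nodes of the last group with μₛ ≠ 0. So (a) and (b) hold.

*Case 2: |S(p″)| ≤ t + 1 for every node p.* By (2), a live vertex other than j₁′, …, jₗ′ has a live predecessor. Each i ∈ S has i″ live, so tracing backward shows that i belongs to some S(jₛ′). Hence |S(v′)| > 2t + 1 for some node v. Choose such a v that has no parent with the same property. Then β(v′) ∉ K.

As p ranges over the parents of v, the sets S(p′) cover S(v′) ∖ S(v″), which has at least t + 1 elements. Each S(p′) has at most 2t + 1 elements. So there is a set G of parents whose sets S(p′) together cover between t + 1 and 3t + 1 nodes outside S(v″). Put ∂ = Σ_{p∈G} Δ(p, v).

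By (4), τᵢ(∂) is a nonzero multiple of β(v′) at these covered nodes. It is zero at the other nodes of S ∖ S(v″). It is thus nonzero for at most 4t + 2 ≤ 7lt nodes of S, and (a) and (b) hold. This completes the proof of (5).

**Step 4: counting.** Suppose that |R₁| > Qt/2 = 7lt(D + l² + 1). Start with S = R₁. Choose a derivation satisfying (5), delete from S the nodes counted in (5), and repeat. We can do this D + l² + 1 times, because before each choice |S| > 7lt ≥ l(2t + 1).

The image under τ of each chosen derivation is nonzero at a node where the images of all the earlier ones are zero. These D + l² + 1 images are therefore linearly independent, which contradicts Step 2. ∎

Lemma 3.2 moves one row at a time. We now move several together. Call a set **A** of nodes *flexible* for the given columns if, for every choice of vectors zᵢ (i ∈ **A**) from the span of the rows of **A**, there is a derivation with ∂βᵢ = zᵢ for all i ∈ **A**. Put

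n(k, l) = k · (14l(2l² + kl + 1))^(l²).

**Lemma 3.3** *For any l columns, every set of at least n(k, l) nodes has a flexible subset of size k.*

*Proof.* Take D = l² + kl in Lemma 3.2, and put M = Qˡ, so that n(k, l) = kMˡ. We prove by induction on d ≤ l that R has a flexible subset of size k whenever |R| ≥ kMᵈ and the rows of R span a space L of dimension at most d. If d = 0, any k nodes will do. Otherwise we may assume that dim L = d.

Let Φ start as the set of entries of d rows that form a basis of L. A derivation annihilating Φ sends L into L. So Pᵢ ⊆ L for every i ∈ R, and this remains true as Φ grows. As long as some node i ∈ R has Pᵢ = L, select one, add the entries of its row to Φ, and recompute the spaces Pᵢ. Stop after k selections. No node is selected twice, and |Φ| ≤ D throughout.

Suppose k nodes are selected. For each of them, and each z ∈ L, some derivation sends its row to z, sends the rows selected earlier to zero, and sends the rows selected later into L. This system is triangular, so every element of Lᵏ is attained. The selected set is flexible.

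Suppose instead that the selection stops early. Then every Pᵢ, i ∈ R, is a proper subspace of L. By Lemma 3.2, at least kM^(d−1) nodes of R have their rows in one proper subspace of L. The induction hypothesis applies to these nodes. ∎

Applying this lemma once on each side gives the algebraic form of our main result. Put

N(k) = n(k, n(k, k)).

Then log log N(k) = O(k² log k).

**Theorem 3.4** *If **I** and **J** each have at least N(k) nodes, then there are **A** ⊆ **I** and **B** ⊆ **J**, each of size k, with the following property. The ideal of real polynomials f in the entries of a k × k matrix that satisfy f(Σ(**A**, **B**)) = 0 is generated by the minors of order c(**A**, **B**) + 1. In particular, it is zero if c(**A**, **B**) = k.*

*Proof.* Choose **J**₀ ⊆ **J** with n(k, k) nodes. By Lemma 3.3, **I** has a subset **A** of size k that is flexible for the columns **J**₀. By the same lemma, **J**₀ has a subset **B** of size k that is flexible for the columns **A**.

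Write Σ = Σ(**A**, **B**) and ρ = c(**A**, **B**). By Theorem 3.1, Σ has rank ρ. Let T be the space of all matrices ∂Σ.

The row space of Σ is the projection of the row space of Σ(**A**, **J**₀). So the flexibility of **A** shows that T contains every matrix whose rows lie in the row space of Σ. Since σ is symmetric, the flexibility of **B** shows that T contains every matrix whose columns lie in the column space of Σ. These two spaces of matrices each have dimension kρ, and their intersection has dimension ρ². By the Jacobian criterion, the entries of Σ have transcendence degree at least ρ(2k − ρ).

The minors of order ρ + 1 of a k × k matrix of indeterminates generate a prime ideal whose quotient ring has dimension ρ(2k − ρ) (Bruns and Vetter 1988). The ideal in the theorem is prime, contains these minors, and has a quotient of at least that dimension. A strictly larger prime ideal would have a quotient of smaller dimension, so the two ideals are equal. ∎

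The last lemma of this section is a version of Lemma 3.2 for nodes drawn at random. Call a node i *tied*, relative to the columns and Φ, if Pᵢ ≠ Fˡ.

**Lemma 3.5** *Let the l columns be drawn uniformly and independently from **J**. Let Φ be a random set of at most D elements of F, possibly dependent on the columns. Let a be drawn uniformly from **I**, independently of the columns and Φ. Suppose a is tied with probability at least η > 0, and |**I**| ≥ 2Qˡ/η, with Q as in Lemma 3.2. Then some set of fewer than l vertices separates a fraction at least γη^(2l−1) of **I** × **J**, where γ > 0 depends only on l and D.*

*Proof.* Given the columns and Φ, let q be the fraction of **I** that is tied. Let q* be the largest fraction of **I** whose rows lie in one proper subspace of Fˡ. Apply Lemma 3.2 to the tied nodes, with n = ⌊q|**I**|/Qˡ⌋ when this is positive. The subspace K is proper, because it lies in Pᵢ for a tied node. Hence in all cases

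q* ≥ q/Qˡ − 1/|**I**|,

and the mean of q* is at least η/(2Qˡ).

Now draw 2l − 1 nodes independently from **I**. By Jensen's inequality, their rows lie in a proper subspace with probability at least (η/(2Qˡ))^(2l−1). When they do, Theorem 3.1 shows that the choke number between these nodes and the columns is less than l. Apply Lemma 2.2 with n = 2l − 1, r = l − 1, and E = **I** × **J**. ∎

## 4 Application to Statistical Inference

Now regard the nodes as random variables, λ(p, c) as the coefficient of p in the equation for c, and ω(v) as the variance of the error in the equation for v. By the trek rule, σ(i, j) is the covariance of i and j. The admissible parameter values form an open set, so a constraint is structural exactly when it holds in F.

Let f be a nonzero real polynomial in the entries of a k × k matrix. We assume that f has no constant term, since otherwise it cannot give a structural constraint. With r(f) as in the introduction, 0 ≤ r(f) ≤ k − 1. The value of r(f) does not change if we regard f as a polynomial in the entries of a larger matrix. If f is homogeneous in each row and each column, as a tetrad difference is, then correlations may replace covariances.

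Here is the representation theorem for arbitrary polynomials.

**Theorem 4.1** *Suppose **I** and **J** are sets of at least N(k) variables each in a recursive linear structural model. Then there are **A** ⊆ **I** and **B** ⊆ **J**, each of size k, such that for every f as above the following are equivalent.*

1. *The constraint f(Σ(**A**, **B**)) = 0 is structural.*
2. *There is a choke set of size at most r(f) between **A** and **B**.*

*Proof.* Take **A** and **B** from Theorem 3.4. If statement 1 holds, then f lies in the ideal generated by the minors of order c(**A**, **B**) + 1. It therefore vanishes on every matrix of rank at most c(**A**, **B**), so c(**A**, **B**) ≤ r(f). The converse follows from Theorem 3.1. ∎

No bound smaller than exponential will serve in place of N(k). To see this, use the random construction of Erdős (1947). Let k ≥ 2, and let **I** and **J** be disjoint sets of n = ⌊2^(k/2)⌋ nodes. Include each edge from **I** to **J** independently with probability 1/2, and include no other edges. The expected number of k × k rectangles that contain all or none of their possible edges is at most

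2 (nᵏ/k!)² 2^(−k²) < 1.

So in some such graph every k × k rectangle has both a zero covariance and a nonzero one. The zero covariance is a structural constraint with r(f) = 0, while the choke number is positive.

Shafer, Kogan, and Spirtes ask when a tetrad difference vanishes for every choice of variables from two sets. We can now ask the same of any polynomial. Say that f *holds throughout* **I** and **J** if it gives a structural constraint for every sequence of k distinct rows from **I** and every sequence of k distinct columns from **J**.

**Theorem 4.2** *Let f be as above, let m ≥ k, and let 0 < ε < 1.*

1. *If c(**I**, **J**) ≤ r(f), then f holds throughout **I** and **J**.*
2. *Suppose f holds throughout **I** and **J**, and both sets have at least N(m) variables. Then c(**A**, **B**) ≤ r(f) for some **A** ⊆ **I** and **B** ⊆ **J** of size m. If, in addition, all such pairs of subsets of size m have the same choke number, then c(**I**, **J**) ≤ r(f).*
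3. *There is a number M, depending only on k and ε, with the following property. If f holds throughout **I** and **J**, and both sets have at least M variables, then there are at most M sets of vertices, each of size at most r(f), such that all but a fraction ε of the pairs in **I** × **J** are separated by one of them.*

*Proof.* Statement 1 follows from Theorem 3.1.

The first part of statement 2 is Theorem 4.1 with m in place of k. For the second part, suppose c(**I**, **J**) > r(f). Then Σ(**I**, **J**) has a nonzero minor of order r(f) + 1 ≤ m. Some pair of subsets of size m therefore has choke number greater than r(f), so the choke numbers are not all the same.

For statement 3, put n = N(2k) and M = 2n²4ⁿε^(−n²). Let E be any set containing at least a fraction ε of **I** × **J**. Draw n variables from each side as in Lemma 2.2. The probability of a repetition within either side is at most n²/M ≤ ε^(n²)/2. By (1), with probability at least ε^(n²)/2 there is no repetition and all n² pairs lie in E.

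In that event, statement 2 gives 2k of the drawn variables on each side with choke number at most r(f) < k. By Lemma 2.2, some set of at most r(f) vertices separates at least |**I**||**J**|/M pairs of E.

Start with E = **I** × **J**, remove the separated pairs, and repeat until less than a fraction ε remains. This takes at most M steps. ∎

The size r(f) cannot be lowered. Let r(f) latent factors each point to every variable of two disjoint sets, with no other edges. Then f holds throughout, and any two subsets of size m have choke number exactly r(f).

Nor can statement 3 be improved to a bounded number of choke sets that separate all pairs. The polynomial

x₁₁x₁₂x₂₁x₂₂(x₁₁x₂₂ − x₁₂x₂₁)

has r(f) = 1. It holds throughout a disjoint union of q one-factor models, each with indicators in both sets. But q vertices are needed there to separate all the pairs.

Our last theorem does not assume that the constraint is the same from one choice of variables to another, or that it holds for most choices. Its second part allows all the variances and covariances of the chosen variables. It thus covers pentads, vanishing partial correlations, and nested determinants alike. For nonempty **I** and **J**, let δᵣ(**I**, **J**) be the largest fraction of **I** × **J** separated by one set of at most r vertices.

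**Theorem 4.3** *For each k there is a constant γₖ > 0 such that the following statements hold in every recursive linear structural model. All draws are uniform and independent.*

1. *Let k ≥ 2. Draw a₁, …, aₖ from **I** and b₁, …, bₖ from **J**. Let ε be the probability that some nonzero polynomial in the k² covariances σ(aₛ, bₜ) vanishes structurally. Then*

   γₖ ε^(2k−1) ≤ δₖ₋₁(**I**, **J**) ≤ ε^(1/k²).

2. *Let k ≥ 3. Draw a₁, …, aₖ from **I**. Let ε be the probability that some nonzero polynomial in the quantities σ(aₛ, aₜ), s ≤ t, vanishes structurally. Then*

   δₖ₋₂(**I**, **I**) ≥ γₖ ε^(2k−3).

*Proof.* Suppose a set of at most k − 1 vertices separates a fraction δ of **I** × **J**. By (1), with probability at least δ^(k²) it is a choke set between the drawn variables. Their determinant then vanishes. This is the upper bound in statement 1.

For the lower bounds, assume ε > 0. A single vertex i″ separates a fraction at least 1/|**I**| of the pairs. So both bounds hold, for small enough γₖ, whenever ε|**I**| is below any given constant depending on k. We may therefore assume that ε|**I**| ≥ 2k², and that it is large enough for the uses of Lemma 3.5 below.

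In statement 1, take b₁, …, bₖ as the columns. For each s, let Φₛ consist of the entries of the rows of a₁, …, aₛ₋₁. Suppose that no aₛ is tied relative to Φₛ. Then each row can be moved in any direction while the earlier rows stay fixed. By the Jacobian criterion, the k² covariances are algebraically independent. Hence, for some fixed s, the variable aₛ is tied with probability at least ε/k. Apply Lemma 3.5 with l = k and D = k².

In statement 2, a repetition has probability at most k²/|**I**| ≤ ε/2. Suppose the draws are distinct, and list them so that ancestors come first. For each variable a after the first, take the earlier variables as the columns, and let Φ consist of their variances and covariances.

Suppose that no variable is tied. Then the row of each a can be moved in any direction while Φ stays fixed. Since a is not an ancestor of an earlier variable, ∂/∂ω(a) annihilates both Φ and the row of a, and it sends σ(a, a) to 1. So the variance of a can be moved independently as well, as can the variance of the first variable. By the Jacobian criterion, all the variances and covariances are algebraically independent.

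It follows that there are a fixed index s and a fixed nonempty set T of other indices with the following property. With probability at least ε/(2k·2ᵏ), the variable aₛ is tied relative to the columns aₜ, t ∈ T, and their variances and covariances. Apply Lemma 3.5 with **J** = **I**, l = |T| ≤ k − 1, and D = k². ∎

## 5 Conclusion

A search based on tetrads or ranks looks at only some of the constraints a model may impose. Our results limit what it can overlook among many variables. By Theorem 4.3, if constraints of any kind hold on a fixed fraction of the k × k blocks, then one choke set of size less than k separates a fixed fraction of the pairs. Vanishing determinants are then frequent too. By Theorem 4.2, when one polynomial holds throughout two large sets, the polynomial itself bounds the size of the choke sets that separate nearly all pairs.

These are statements about structural constraints, and our constants are too large to guide a search on data sets of ordinary size. We have not given a criterion for an arbitrary polynomial on a prescribed small set of variables. Theorem 3.4 also concerns only the covariances between two sets. Within one set, the pentad of the two-factor model persists however many variables are available (Drton, Sturmfels, and Sullivant 2007).

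We leave two questions open. The first is whether N(k) can be reduced to the exponential of a polynomial in k. The second is whether the results extend to graphs with directed cycles, since the proof of Lemma 3.2 relies on acyclicity.
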